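\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rk}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tS}{\widetilde S}
\newcommand{\tX}{\widetilde X}
\newcommand{\hS}{\widehat S}

\title{Normex for Arbitrary Distributions.\\ Optimal Relative Error for Leaving a Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Normex method approximates a sum by keeping its extreme terms and replacing the others with a conditionally Gaussian vector. It was designed for Pareto-type tails and has been analyzed in absolute error. We show that it works for all distributions, and in relative error. Given any $n$ independent random vectors in $\R^d$, we keep those falling outside suitable ellipsoids, on average at most $k$ of them. If the sum lies outside a convex set with probability $q$, and $L=d+\log(1/q)\le ck/d$, then the approximation does so with probability $q\exp\big(O(L^{3/2}\sqrt{d/k})\big)$, with universal constants. This follows from a bound in a single metric, for which the worst-case error has the exact order $\sqrt{d/(k+d^2)}$. In fixed dimension, keeping exactly the $k$ largest terms for a suitable ranking costs at most a factor of order $\log k$. For iid regularly varying vectors and $k/\log^3 n\to\infty$, the relative error vanishes uniformly over all levels $q$, for convex sets whose outer normals point in heavy-tailed directions.
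\\[1ex]
\emph{AMS classification}: 60F05; 60F10; 60G70; 60E15.
\end{abstract}

\section{Introduction}

\paragraph{\sc Motivation.}
A Gaussian approximation of a sum $S_n=X_1+\dots+X_n$ of independent terms fails when a few of them are too influential. An old remedy is to treat these terms separately; see \citet{CHM} for the limit theory and \citet{ZKS} for Pareto sums. The \emph{Normex} method of \citet{Kratz} keeps the largest terms and replaces the others with a conditionally normal variable. \citet{Mueller} obtains rates for a related approximation when the tail is close to a Pareto one. \citet{Burov} studies numerically another combination of a Gaussian background with exact summands. For L\'evy processes, the counterpart is the small-jump approximation of \citet{AR}.

\citet{KP} extend Normex to random vectors, with the aim of approximating the \emph{whole} distribution of the sum. For iid vectors whose norm is regularly varying with index $\alpha\in(2,3]$, they bound the absolute error over convex sets. Their simulations suggest that the method works well beyond this range. In their conclusion, they raise the case of light tails, and note that it calls for a metric on the whole distribution that is sensitive to extremes. Indeed, an absolute error bound says nothing about events whose probability is smaller than the bound, and these are the events of interest in risk analysis. Cram\'er's theorem does control the relative error of the normal approximation, but under exponential moments (see \citealp[Chapter VIII]{Petrov}, and \citealp{FK}).

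Distribution-free bounds come from another tradition, that of Kolmogorov's uniform limit theorems (see \citealp{AZ}, and \citealp{GZ} for polyhedra with a fixed number of faces). There, too, each law is split into a bounded part and a rare part. For iid real variables, an absolute error $O(k^{-1/2})$ with $k$ rare terms is implicit in the classical arguments. We know of no distribution-free relative error bound for such approximations, even when $d=1$.

\paragraph{\sc Goal of the study.}
We ask how many extremes must be kept for the rest of the sum to be treated as Gaussian. The answer depends neither on $n$ nor on the distributions. By Theorem~\ref{th:main}, for any independent vectors in $\R^d$ and any $\varepsilon,q_0\in(0,1)$, keeping on average at most
\[
k=C\,\varepsilon^{-2}\,d\,\big(d+\log(1/q_0)\big)^3
\]
suitably defined extremes gives every probability $\P(S_n\notin K)\ge q_0$, with $K$ convex, up to a relative error $\varepsilon$. The constant $C$ is universal, and one approximation serves for all $K$. No moment, density, tail regularity or nondegeneracy is assumed, and the summands need not be identically distributed.

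To state this, we introduce a metric $\rho$ that controls absolute and relative errors together. We determine the worst-case error of the method in this metric up to universal constants, jointly in $k$ and $d$ (Theorems~\ref{th:main} and~\ref{th:lower}). An essential point is that the norm defining the extremes is not fixed in advance. It is computed from the distributions, through a matrix equation.

\paragraph{\sc Structure of the paper.}
Section~\ref{sec:frame} introduces the metric and the matrix equation. Section~\ref{sec:thr} treats the version of Normex that keeps the exceedances of a threshold, and Section~\ref{sec:ord} the version that keeps exactly $k$ order statistics. Section~\ref{sec:mrv} returns to regularly varying vectors, for which the restriction on the level can be lifted. Section~\ref{sec:concl} concludes. Appendix~\ref{A:tools} states the known inequalities that we use, and Appendix~\ref{A:proofs} contains the proofs.

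\section{Framework}\label{sec:frame}

\subsection{Context and notations}

\paragraph{\sc General notations -}
Throughout, $X_1,\dots,X_n$ are independent random vectors in $\R^d$ with sum $S_n$. A prime on a random vector denotes an independent copy. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\|U\|_p=(\E|U|^p)^{1/p}$, and $\preceq$ for the usual order on symmetric matrices. The class of Borel convex subsets of $\R^d$ is $\cC$. The positive constants $C,c$ are universal, while $C_d,c_d$ depend only on $d$; all may change from line to line.

\paragraph{\sc A metric for the whole distribution -}
For $q\in[0,1]$, set $L(q)=d+\log(1/q)$, with $L(0)=\infty$.

\begin{defi}
For random vectors $U,\widetilde U$ in $\R^d$, let
\[
\rho(U,\widetilde U)=\sup_{K\in\cC}\left|\frac1{\sqrt{L(\P(U\notin K))}}-\frac1{\sqrt{L(\P(\widetilde U\notin K))}}\right|.
\]
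\end{defi}

This is an affine invariant metric on distributions, bounded by $d^{-1/2}$. A bound on $\rho$ is at once a Berry--Esseen inequality and a Cram\'er-type theorem:

\begin{lem}\label{lem:metric}
Let $\rho=\rho(U,\widetilde U)$, $K\in\cC$, $q=\P(U\notin K)$ and $\tilde q=\P(\widetilde U\notin K)$. Then $|\tilde q-q|\le3d^{3/2}\rho$. If moreover $q>0$ and $2\rho\sqrt{L(q)}\le1$, then $|\log(\tilde q/q)|\le6\rho\,L(q)^{3/2}$.
\end{lem}

\subsection{Preliminary result on the choice of the norm}

For a positive semidefinite matrix $B$, set
\[
|x|_B^2=\sup_{u\in\R^d}\{2\ip ux-\ip u{Bu}\},\qquad \cE(B)=\{x:|x|_B\le1\}.
\]
Thus $|x|_B^2=\ip x{B^{-1}x}$ on the range of $B$, and $|x|_B=\infty$ elsewhere. The ellipsoid $\cE(B)$ is flat when $B$ is singular. With $D_i=X_i-X_i'$, define
\[
\Psi(B)=\sum_{i=1}^n\E\,\frac{D_iD_i^\top}{1+|D_i|_B^2}.
\]
Each integrand is $\preceq B$, so no moment is needed.

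\begin{lem}\label{lem:ell}
For every $\Lambda>0$, the equation $\Psi(B)=\Lambda B$ has a positive semidefinite solution $B_\Lambda$ such that:
\begin{itemize}
\item[(i)] $B\preceq B_\Lambda$ whenever $B\succeq0$ and $\Psi(B)\succeq\Lambda B$;
\item[(ii)] $\sum_i\P(|D_i|_{B_\Lambda}>1)\le2d\Lambda$;
\item[(iii)] $B_\Lambda\preceq RI$ whenever $R>0$ and $\sum_i\E\big[|D_i|^2/(R+|D_i|^2)\big]\le\Lambda/2$.
\end{itemize}
\end{lem}

Equations of this type define the $M$-estimators of scatter of \citet{Maronna} and \citet{KT}. Allowing singular solutions removes the need for any existence condition. The proof shows that $B_\Lambda$ is obtained by iterating $B\mapsto\Psi(B)/\Lambda$ from a large multiple of the identity.

\section{A first version: threshold-Normex}\label{sec:thr}

\subsection{Definition}

\begin{defi}\label{def:thr}
Let $A_1,\dots,A_n$ be bounded Borel sets, called \emph{bodies}. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance matrix of $X_i$ given $X_i\in A_i$ (both zero if this event is null). The \emph{threshold-Normex} distribution is that of
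\[
\tS_n=\sum_{i:\,X_i\notin A_i}X_i+Z,
\]
where, given the sample, $Z$ is Gaussian with mean $\sum_{i:X_i\in A_i}\mu_i$ and covariance matrix $\sum_{i:X_i\in A_i}\Sigma_i$.
\end{defi}

For iid summands with a common body, $\tS_n$ consists of a binomial number of exceedances and one Gaussian vector.

Given a real $k>0$, we choose the bodies as follows. Take $B=B_{k/(4d)}$. By Fubini's theorem, there are points $m_i$ such that
\begin{equation}\label{eq:centre}
\P(|X_i-m_i|_B>1)\le\P(|D_i|_B>1).
\end{equation}
We use the same point for summands having the same law. Set $A_i=m_i+\cE(B)$ if $X_i$ falls in this set with probability at least $1/2$, and $A_i=\emptyset$ otherwise. We call these the \emph{bodies of order $k$}.

\subsection{Rate of convergence}

\begin{theo}\label{th:main}
Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ with arbitrary distributions, and let $k>0$. With the bodies of order $k$, the expected number of retained terms $\sum_i\P(X_i\notin A_i)$ is at most $k$, and
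\[
\rho(S_n,\tS_n)\le C\sqrt{\frac d{k+d^2}}.
\]
In particular, for every $K\in\cC$, with $q=\P(S_n\notin K)$, we have $|\P(\tS_n\notin K)-q|\le Cd^2/\sqrt k$, and
\begin{equation}\label{eq:rel}
\left|\log\frac{\P(\tS_n\notin K)}{\P(S_n\notin K)}\right|\le C\sqrt{\frac dk}\;L(q)^{3/2}\qquad\text{if }L(q)\le\frac{ck}d.
\end{equation}
\end{theo}

We derive this from a criterion that also applies to other bodies.

\begin{theo}\label{th:crit}
Let $X_1,\dots,X_n$ be independent. Assume that, for some $B\succeq0$ and $\Lambda>0$:
\begin{itemize}
\item[$(H1)$] $\Psi(B)\succeq\Lambda B$;
\item[$(H2)$] each nonempty $A_i$ lies in a translate of $\cE(B)$ and satisfies $\P(X_i\in A_i)\ge1/2$.
\end{itemize}
Then $\rho(S_n,\tS_n)\le C/\sqrt\Lambda$.
\end{theo}

The proof, given in Appendix~\ref{A:main}, does not apply a conditional Berry--Esseen inequality. The sum of the nonextreme terms may be far from Gaussian, for instance a Poisson variable of mean one. Instead, we split the summands into two groups. Averaging over one group turns a smoothed indicator of $\R^d\setminus K$ into a function whose \emph{logarithm} varies slowly on the scale of the bodies (Lemma~\ref{lem:shell}). For such functions, replacing the nonextreme terms of the other group with a Gaussian vector changes the expectation by a factor close to one, whatever their covariance matrix (Lemma~\ref{lem:comp}). The two groups then exchange roles.

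\begin{rk}\leavevmode
\begin{itemize}
\item[(i)] Inequality \eqref{eq:rel} applies simultaneously to the events $\{f(S_n)>t\}$ for all $t$ and all Borel quasi-convex $f$. This includes every linear portfolio, every norm and the maximum of the coordinates.
\item[(ii)] For $d\ge2$, balls centered at the origin for a fixed norm would not do. Take iid copies of $(N,\beta)$, with $N$ standard normal and $\beta$ an independent Bernoulli$(1/n)$ variable. For fixed $k$, the radius must tend to infinity with $n$, so the terms with $\beta=1$ are asymptotically not retained. The second coordinates of $S_n$ and $\tS_n$ then converge in law to Poisson$(1)$ and $\mathcal N(1,1)$, however large $k$ is.
\item[(iii)] Theorem~\ref{th:main} is a worst-case bound, uniform in $n$. It does not contain the absolute rates in $n$ that \citet{KP} obtain for their class with one extreme.
\end{itemize}
\end{rk}

\subsection{Example of rare claims, and optimality}

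Let $e_1,\dots,e_d$ be the standard basis of $\R^d$, let $m=2k/d$, and let the $X_i$ be iid with
\begin{equation}\label{eq:ex}
\P(X_i=e_j)=m/n\quad(1\le j\le d),\qquad \P(X_i=0)=1-2k/n.
\end{equation}
For this example, no choice of bodies improves on Theorem~\ref{th:main}.

\begin{theo}\label{th:lower}
Let $d\ge1$, $k>0$ and $n\ge n_0(d,k)$. For the distribution \eqref{eq:ex} and any bodies with $\sum_i\P(X_i\notin A_i)\le k$,
\[
\rho(S_n,\tS_n)\ge c\sqrt{\frac d{k+d^2}}.
\]
\end{theo}

\begin{rk}
The example also shows sharpness at intermediate levels. For large $n$, a common body must contain $0$ and some $e_j$, say $e_1$. As $n\to\infty$, the first coordinates of $S_n$ and $\tS_n$ then converge in law to Poisson$(m)$ and $\mathcal N(m,m)$. By Cram\'er's expansion \citep[Chapter VIII]{Petrov}, the logarithm of the ratio of their tails at $m+t\sqrt m$ is equivalent to $t^3/(6\sqrt m)$ when $t\to\infty$ and $t=o(\sqrt m)$. This matches \eqref{eq:rel} for $t^2\ge d$. The atoms of the Poisson law show that the order $k^{-1/2}$ of the absolute error is optimal too. We do not claim that its factor $d^2$ is.
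\end{rk}

\section{Normex with $k$ order statistics}\label{sec:ord}

\subsection{Definition}

Let $k\le n$ be a positive integer. Given $B\succeq0$ and points $m_i$, rank the summands by decreasing score $|X_i-m_i|_B$, breaking ties by index. Let $J$ be the set of the first $k$ indices in this ranking, and let $y$ be the $k$-th score. Given $J$ and $(X_i)_{i\in J}$, the other summands are independent, since each is only constrained to rank below the $k$-th one. They are bounded if $y<\infty$.

\begin{defi}
The \emph{order-Normex} distribution is that of $\hS_n=\sum_{i\in J}X_i+Z$. Given $J$ and $(X_i)_{i\in J}$, the vector $Z$ is Gaussian with the conditional mean and covariance matrix of $\sum_{i\notin J}X_i$. If $y=\infty$, we set $Z=0$.
\end{defi}

For iid summands with a density, $k=1$, $m_i=0$ and $B=I$, this is the $d$-Normex distribution of \citet{KP} for the Euclidean norm.

\subsection{Rate of convergence}

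\begin{theo}\label{th:ord}
Let $X_1,\dots,X_n$ be independent with arbitrary distributions. Take $B=B_{k/(4d)}$ and $m_i$ as in \eqref{eq:centre}. Then $\rho(S_n,\hS_n)\le C_d\log(2k)/\sqrt k$. More precisely, for $K\in\cC$ and $L=L(\P(S_n\notin K))\le c_dk$,
\[
\left|\log\frac{\P(\hS_n\notin K)}{\P(S_n\notin K)}\right|\le C_d\,(L+\log k)\sqrt{\frac Lk}.
\]
\end{theo}

In fixed dimension, this has the same order as \eqref{eq:rel} at levels $q\le1/k$.

\section{Regularly varying vectors: all levels at once}\label{sec:mrv}

Example \eqref{eq:ex} shows that some restriction on the level is necessary in general. For heavy tails it can be removed, because the principle of one big jump takes over before \eqref{eq:rel} ceases to be useful.

Recall that $X$ is multivariate regularly varying with index $\alpha>0$ and spectral vector $\Theta$ if $\bar F(t)=\P(|X|>t)$ is regularly varying with index $-\alpha$, and the law of $X/|X|$ given $|X|>t$ converges weakly to that of $\Theta$. Let $\cU$ be a nonempty closed set of unit vectors such that
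\[
\P(\ip u\Theta>0)>0\qquad\text{for all }u\in\cU.
\]
Let $\cC_\cU$ be the class of intersections of nonempty families of half-spaces $\{x:\ip ux\le t\}$, with $u\in\cU$ and $t\in\R$.

\begin{theo}\label{th:mrv}
Let $X_1,X_2,\dots$ be iid copies of such a vector $X$. Build $\tS_n$ in one of the following ways:
\begin{itemize}
\item[(a)] for any $\alpha>0$, with the bodies of order $k_n$, where $k_n/\log^3n\to\infty$;
\item[(b)] if $\alpha>2$ and the covariance matrix of $X$ is invertible, with the common body $\{x:\|x\|\le y_n\}$, where $\|\cdot\|$ is any fixed norm and $y_n$ is the $(1-1/n)$-quantile of $\|X\|$.
\end{itemize}
Then
\[
\lim_{n\to\infty}\;\sup_{K\in\cC_\cU}\left|\frac{\P(\tS_n\notin K)}{\P(S_n\notin K)}-1\right|=0.
\]
\end{theo}

\begin{rk}\leavevmode
\begin{itemize}
\item[(i)] In case (b), at most one term is retained on average. For $d=1$, this case is close to A.~V.~Nagaev's description of the tail as a normal term plus a one-jump term (see \citealp{Nagaev}).
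\item[(ii)] For the Pareto--Lomax examples of \citet{KP}, one may take for $\cU$ all unit vectors with nonnegative coordinates. The theorem then covers every nonempty open increasing set with convex complement, hence all the ruin sets of \citet{SS}.
\end{itemize}
\end{rk}

\section{Conclusion}\label{sec:concl}

The decomposition of a sum into a few extremes and a Gaussian remainder is a consequence of independence alone, provided that the extremes are defined by a norm adapted to the distributions. The number of extremes needed depends only on the dimension, the level and the relative accuracy, and the rate is optimal in the metric $\rho$. We leave open whether the factor $\log k$ in Theorem~\ref{th:ord} can be removed, and what the best power of $d$ is for the absolute error. We have not tried to obtain numerical constants.

\appendix

\section{Known inequalities}\label{A:tools}

All spaces below are Euclidean, of dimension at most $d$.
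\begin{itemize}
\item[(T1)] \citep[Theorem 4.1]{Pinelis} If the $\zeta_i$ are independent centered vectors with $|\zeta_i|\le b$, and $p\ge2$, then $\|\sum_i\zeta_i\|_p\le C\big((p\sum_i\E|\zeta_i|^2)^{1/2}+pb\big)$.
\item[(T2)] \citep[Theorem 1.1]{Tropp} Let $N$ be a sum of independent positive semidefinite random matrices of operator norm at most $1$, and let $\mu$ be the smallest eigenvalue of $\E N$. Then $N\succeq(\mu/2)I$ with probability at least $1-de^{-\mu/8}$.
\item[(T3)] Suppose that a probability measure $\nu$ has a $\tau$-Lipschitz log-density with respect to the standard Gaussian measure. Then there is a coupling of $G_1\sim\nu$ with a standard Gaussian vector $G_0$ such that $\E|G_1-G_0|^2\le\tau^2$. Indeed, the optimal cost is at most twice the relative entropy \citep{Tal}, hence at most the relative Fisher information \citep{Gross}.
\item[(T4)] (\citealp{Zaitsev}; see \citealp[Lemma 5]{GZ}) Let $T$ be a sum of independent centered vectors of norm at most $2$, and let $Z$ be centered Gaussian with the same covariance matrix. For every $r>0$ and every Borel set $H$ with $r$-neighborhood $H^r$, we have $\P(T\in H)\le\P(Z\in H^r)+C_de^{-r/C_d}$. The same holds with $T$ and $Z$ exchanged.
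\end{itemize}

\section{Proofs}\label{A:proofs}

\subsection{Proofs of the lemmas of Section~\ref{sec:frame}}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
The derivative of $q\mapsto L(q)^{-1/2}$ is $1/(2qL(q)^{3/2})$, and
\[
2qL(q)^{3/2}\le2d^{3/2}q\,(1+\log(1/q))^{3/2}\le3d^{3/2}.
\]
This gives the first claim. For the second, write $L=L(q)$ and $\tilde L=L(\tilde q)$. The assumption implies $\tilde L\le4L$, so
$|\tilde L-L|\le\rho\,(L\tilde L)^{1/2}(L^{1/2}+\tilde L^{1/2})\le6\rho L^{3/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ell}]
The map $\Psi$ is nondecreasing for $\preceq$. If $B_j\downarrow B$, then $|x|_{B_j}\uparrow|x|_B$ by exchanging two suprema, so $\Psi(B_j)\to\Psi(B)$ by dominated convergence.

Take $R$ as in (iii); it exists by dominated convergence. For $r\ge R$ we have $\Psi(rI)\preceq(\Lambda r/2)I$. Call $B\succeq0$ a subsolution if $\Psi(B)\succeq\Lambda B$. Every subsolution satisfies $B\preceq RI$. Otherwise $r=\|B\|_{\rm op}>R$ would give $\Lambda B\preceq\Psi(rI)\preceq(\Lambda r/2)I$, which is absurd.

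For $0\le\varepsilon\le R/2$, the nondecreasing map $B\mapsto\varepsilon I+\Psi(B)/\Lambda$ sends $RI$ below itself. Its iterates from $RI$ therefore decrease to a fixed point $B^\varepsilon$. By induction along the iteration, $B^\varepsilon$ dominates every subsolution and is nondecreasing in $\varepsilon$. Thus $B_\Lambda:=B^0$ satisfies (i) and (iii). The limit of $B^\varepsilon$ as $\varepsilon\downarrow0$ is a solution dominating $B^0$, so it equals $B^0$ by (i).

For $\varepsilon>0$, multiply $B^\varepsilon=\varepsilon I+\Psi(B^\varepsilon)/\Lambda$ by $(B^\varepsilon)^{-1}$ and take traces:
\[
d\ \ge\ \frac1\Lambda\sum_i\E\frac{|D_i|_{B^\varepsilon}^2}{1+|D_i|_{B^\varepsilon}^2}\ \ge\ \frac1{2\Lambda}\sum_i\P(|D_i|_{B^\varepsilon}>1).
\]
These events increase to $\{|D_i|_{B^0}>1\}$ as $\varepsilon\downarrow0$, which proves (ii).
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:crit}}\label{A:main}

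\paragraph{\sc Reductions -}
Assume $(H1)$ and $(H2)$. By Lemma~\ref{lem:ell}(i), we may replace $B$ with $B_\Lambda$. After an invertible linear change of variables, $B$ is the orthogonal projection $\Pi$ onto a subspace $V$, and $\cE(B)$ is the unit ball of $V$. If $V=\{0\}$, then $\tS_n=S_n$. We therefore assume $V\ne\{0\}$.

We realize $\tS_n$ as a sum $\sum_i\tX_i$ of independent vectors. Here $\tX_i=X_i$ if $X_i\notin A_i$, and otherwise $\tX_i$ is an independent $\mathcal N(\mu_i,\Sigma_i)$ vector. Define
\[
\xi(v)=\frac{v\,\mathbf 1_{\{v\in V\}}}{\sqrt{1+|v|^2}},\qquad M(U)=\E\big[\xi(U-U')\,\xi(U-U')^\top\big].
\]
Then $0\preceq M(U)\preceq\Pi$ and $\sum_iM(X_i)=\Lambda\Pi$.

Inequalities between continuous functions of $\P(S_n\notin K)$ and $\P(\tS_n\notin K)$ need only be proved for polyhedra of the form
\begin{equation}\label{eq:delta}
K=\{\delta\le0\},\qquad\delta(x)=\max_{1\le j\le j_0}(\ip{w_j}x-c_j),\qquad|\Pi w_j|=1.
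\end{equation}
Indeed, inner regularity reduces us to compact convex sets, since the convex hull of a compact set is compact. A nonempty compact convex set is the intersection of its supporting half-spaces with normals in any countable dense set of directions, and these directions may be chosen outside $V^\perp$.

Let $u(x)=\Pi w_j$ for the first index $j$ attaining the maximum in \eqref{eq:delta}. Then $|u(x)|=1$ and
\begin{equation}\label{eq:sub}
\ip{u(x)}v\le\delta(x+v)-\delta(x)\le|v|\qquad(x\in\R^d,\ v\in V).
\end{equation}

\paragraph{\sc Preliminary results -}
We first check that the Gaussian replacement preserves the matrices $M$ up to constants.

\begin{lem}\label{lem:hyb}
There is a universal $\kappa\ge1$ such that $\kappa^{-1}M(X_i)\preceq M(\tX_i)\preceq\kappa M(X_i)$. Moreover, $\Sigma_i\preceq10M(X_i)$.
\end{lem}

\begin{proof}
We may assume $A_i\ne\emptyset$. With probability at least $1/4$, both $X_i$ and $X_i'$ lie in $A_i$. Given this event, $D_i$ lies in $V$, has norm at most $2$ and has covariance matrix $2\Sigma_i$. Hence $M(X_i)\succeq\frac14\cdot\frac25\Sigma_i$.

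Now condition on which of $X_i,X_i'$ lie in $A_i$, and on the values of those that do not. Both $X_i-X_i'$ and $\tX_i-\tX_i'$ take the form $v+\eta$, with the same constant $v$. In both cases $\eta$ is centered and $V$-valued, with the same covariance matrix. In the first case $|\eta|\le2$, and in the second $\eta$ is Gaussian. If $v\notin V$, then $\xi(v+\eta)=0$ in both cases.

If $v\in V$, fix $u\in V$ and put $\zeta=\ip u{v+\eta}$ and $w=1+|\eta|^2$. We have
\[
\frac{1+|v|^2}{2w}\le1+|v+\eta|^2\le2w(1+|v|^2).
\]
Also $\E[\zeta^2w]\le C\,\E\zeta^2$. This is clear in the first case, and follows in the second from the Cauchy--Schwarz inequality and Gaussian fourth moments. Since $(\E\zeta^2)^2\le\E[\zeta^2w]\,\E[\zeta^2/w]$, we also get $\E[\zeta^2/w]\ge c\,\E\zeta^2$. Thus $\E\ip u{\xi(v+\eta)}^2$ lies between two universal multiples of $\E\zeta^2/(1+|v|^2)$, a quantity that is the same in both cases. Averaging over the conditioning completes the proof.
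\end{proof}

Call a sum $W=\sum_iU_i$ of independent vectors \emph{balanced} if
\[
(4\kappa)^{-1}\Lambda\Pi\preceq\sum_iM(U_i)\preceq\kappa\Lambda\Pi.
\]
Let $\sigma(r)=1/(1+e^{-r})$. We have $\sigma'=\sigma(1-\sigma)$, $|(\log\sigma')'|\le1$ and $|\sigma(r)-\mathbf 1_{\{r>0\}}|\le2\sigma'(r)$.

The next lemma bounds the mass of a balanced sum near the boundary of $K$ by a small multiple of its mass outside $K$, plus an exponentially small term. It belongs to the family of boundary estimates obtained by \citet{Ball} for Gaussian vectors, and by \citet{Kane} and \citet{OST} for random signs. As in those works, the proof rests on an integration by parts.

\begin{lem}\label{lem:shell}
There are universal $c_0,C_0>0$ with the following property. Let $2d\le\ell\le c_0\Lambda$ and $\lambda=C_0\sqrt{\ell/\Lambda}$. Let $W$ be balanced, let $\delta$ be as in \eqref{eq:delta}, and set $g_W(x)=\E\sigma(\delta(W+x))+e^{-\ell}$. Then:
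\begin{itemize}
\item[(i)] $\E\sigma'(\delta(W))\le\lambda\,g_W(0)$;
\item[(ii)] $|\log g_W(x+v)-\log g_W(x)|\le\lambda|v|$ for $x\in\R^d$ and $v\in V$;
\item[(iii)] $\big|\log\big(\P(\delta(W)>0)+e^{-\ell}\big)-\log g_W(0)\big|\le4\lambda$.
\end{itemize}
\end{lem}

\begin{proof}
Let $F(x)=\sigma(\delta(x))u(x)$. We claim that, for all $x,v\in\R^d$,
\begin{equation}\label{eq:mono}
\ip{F(x)-F(x-v)}{\xi(v)}\ge\tfrac13\,\sigma'(\delta(x))\,\ip{u(x)}{\xi(v)}^2.
\end{equation}
Only $v\in V$ matters. The function $\chi(r)=\log(1+e^r)$ is convex and increasing, with $\chi'=\sigma$. Put $r=\delta(x)$, $r_1=\delta(x-v)$ and $s=\ip{u(x)}v$. By \eqref{eq:sub}, $\ip{u(x-v)}v\le r-r_1$ and $r_1\ge r-s$. Hence
\[
\ip{F(x-v)}v\le\chi'(r_1)(r-r_1)\le\chi(r)-\chi(r_1)\le\chi(r)-\chi(r-s).
\]
By Taylor's formula and $\sigma'(r\pm t)\ge e^{-t}\sigma'(r)$ for $t\ge0$,
\begin{align*}
\ip{F(x)-F(x-v)}v&\ge\chi(r-s)-\chi(r)+s\chi'(r)\\
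&\ge\sigma'(r)\int_0^{|s|}(|s|-t)e^{-t}\,dt\ \ge\ \sigma'(r)\frac{s^2}{2+|s|}.
\end{align*}
The last step is the inequality $e^{-|s|}\ge(2-|s|)/(2+|s|)$. Since $2+|s|\le3\sqrt{1+|v|^2}$, this proves \eqref{eq:mono}.

Let $\xi_i=\xi(U_i-U_i')$, $\Xi=\sum_i\xi_i$ and $N=\sum_i\xi_i\xi_i^\top$. Exchanging $U_i$ and $U_i'$ gives
\[
\E\ip{F(W-U_i+U_i')}{\xi_i}=-\E\ip{F(W)}{\xi_i}.
\]
Apply \eqref{eq:mono} with $x=W$ and $v=U_i-U_i'$, and sum over $i$:
\[
\E\big[\sigma'(\delta(W))\ip{u(W)}{Nu(W)}\big]\le6\,\E\ip{F(W)}\Xi\le6\,\E\big[\sigma(\delta(W))\,|\Xi|\big].
\]
By (T2) in $V$, we have $N\succeq c\Lambda\Pi$ outside an event of probability at most $de^{-c\Lambda}$. Therefore
\begin{equation}\label{eq:sh}
\E\sigma'(\delta(W))\le\frac C\Lambda\,\E\big[\sigma(\delta(W))\,|\Xi|\big]+de^{-c\Lambda}.
\end{equation}
The $\xi_i$ are symmetric and bounded by $1$. Using a $\frac12$-net of the unit sphere of $V$ with at most $5^d$ points, then (T1) in dimension one, we get
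\[
\|\Xi\|_\ell\le2\cdot5^{d/\ell}\sup_{|z|=1}\|\ip\Xi z\|_\ell\le C(\sqrt{\ell\Lambda}+\ell)\le C\sqrt{\ell\Lambda}.
\]
Since $0\le\sigma\le1$ and $g_W(0)\ge e^{-\ell}$, H\"older's inequality gives
\[
\E\big[\sigma(\delta(W))\,|\Xi|\big]\le g_W(0)^{1-1/\ell}\,\|\Xi\|_\ell\le e\,g_W(0)\,\|\Xi\|_\ell.
\]
For $c_0$ small enough, $de^{-c\Lambda}\le e^{\ell-c\Lambda}\le\sqrt{\ell/\Lambda}\,e^{-\ell}$. Thus \eqref{eq:sh} yields (i). We decrease $c_0$ so that $\lambda\le1/4$.

Every translate of $W$ is balanced. By \eqref{eq:sub} and (i), the Lipschitz function $t\mapsto g_W(x+tv)$ has a derivative bounded almost everywhere by $\lambda|v|g_W(x+tv)$ in absolute value. This gives (ii). Finally, (i) implies $|\P(\delta(W)>0)+e^{-\ell}-g_W(0)|\le2\lambda g_W(0)$, which gives (iii).
\end{proof}

The third lemma is a multiplicative central limit theorem that needs no lower bound on the covariance matrix. Its proof combines a Gaussian interpolation with exchangeable pairs. This idea is due to \citet{Bonis}; it is applied to moderate deviations by \citet{FK}, and to general covariance matrices by \citet{FSWW}. In place of their Hermite expansions, we use an exact identity built on the acceptance rule of \citet{Barker}.

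\begin{lem}\label{lem:comp}
Let $Y_i$ be finitely many independent centered vectors in $V$ with $|Y_i|\le2$. Let $T=\sum_iY_i$ have covariance matrix $\Sigma$, and let $Z\sim\mathcal N(0,\Sigma)$. Let $g:V\to(0,\infty)$ be such that $\log g$ is $\lambda$-Lipschitz and $\sup g\le e^p\inf g$, where $p\ge2d$. Then
\[
|\log\E g(T)-\log\E g(Z)|\le C\lambda\big(p+\lambda^2\|\Sigma\|_{\rm op}\big).
\]
\end{lem}

\begin{proof}
Restricting to the range of $\Sigma$, we may assume that $\Sigma$ is invertible. Mollifying $\log g$, we may assume that $g$ is smooth. Write $Z=\Sigma^{1/2}G$, with $G$ standard Gaussian and independent of the $Y_i,Y_i'$. Set $T_\theta=\cos\theta\,T+\sin\theta\,Z$ and $H(\theta)=\E g(T_\theta)$. For $0<\theta<\pi/2$,
\[
H'(\theta)=-\sin\theta\;\E\ip{\nabla g(T_\theta)}{T-\cot\theta\,Z}.
\]

\emph{Step 1: an exchange identity.} Put
\[
\Delta_i=Y_i-Y_i',\quad h_i=\cot\theta\,\Sigma^{-1/2}\Delta_i,\quad a_i=\tfrac12\ip{h_i}G,\quad b_i=\tfrac14|h_i|^2.
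\]
Then $|\Delta_i|\le4$ and $\sum_i\E h_ih_i^\top=2\cot^2\theta\,I$. If $\phi$ is the density of $G$, we have
\[
\phi(G)\big(1-\tanh(a_i+b_i)\big)=\frac{2\phi(G)\phi(G+h_i)}{\phi(G)+\phi(G+h_i)}.
\]
Consider the map $(Y_i,Y_i',G)\mapsto(Y_i',Y_i,G+h_i)$. It preserves the product of the law of $(Y_i,Y_i')$ with Lebesgue measure. It leaves $T_\theta$ and the last display unchanged, and it reverses the sign of $\Delta_i$. Hence
\[
\E\big[\ip{\nabla g(T_\theta)}{\Delta_i}\big(1-\tanh(a_i+b_i)\big)\big]=0.
\]
Moreover $\E\ip{\nabla g(T_\theta)}{Y_i'}=0$. Summing over $i$, we obtain
\[
H'(\theta)=-\sin\theta\;\E\ip{\nabla g(T_\theta)}Q,\qquad Q=\sum_i\Delta_i\tanh(a_i+b_i)-\cot\theta\,Z.
\]
Let $\E_\theta$ be the expectation under the probability measure with density $g(T_\theta)/H(\theta)$. This density is at most $e^p$. Since $|\nabla g|\le\lambda g$,
\begin{equation}\label{eq:logH}
|(\log H)'(\theta)|\le\lambda\sin\theta\,\big(\E_\theta|Q_1|+\E_\theta|Q_2|\big),\qquad Q_2=\E[Q\mid G],\quad Q_1=Q-Q_2.
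\end{equation}
Let $r_i=\frac12(|\ip{h_i}G|+|h_i|)$. As $\tanh b_i\le\sqrt{b_i}$, we have
\begin{equation}\label{eq:tanh}
|\tanh(s+b_i)|\le\min(1,r_i)\qquad\text{for }|s|\le|a_i|.
\end{equation}

\emph{Step 2: the term $Q_1$.} Given $G$, it is a sum of independent centered vectors of norm at most $8$. By \eqref{eq:tanh}, their second moments add up to at most
\[
16\sum_i\E[r_i^2\mid G]\le16\cot^2\theta\,(|G|^2+d).
\]
Apply (T1) conditionally, and use $\|G\|_p\le C\sqrt p$ for $p\ge d$. This gives $\|Q_1\|_p\le Cp(1+\cot\theta)$. Since $\E_\theta|Q_1|\le(\E_\theta|Q_1|^p)^{1/p}\le e\|Q_1\|_p$, we obtain
\begin{equation}\label{eq:Q1}
\sin\theta\;\E_\theta|Q_1|\le Cp.
\end{equation}

\emph{Step 3: the term $Q_2$.} We have $\sum_i\E[\Delta_ia_i\mid G]=\cot\theta\,Z$. As $\Delta_i$ is symmetric, it follows that $Q_2=\sum_i\E[\Delta_i\psi_i\mid G]$, where
\[
\psi_i=\frac{\tanh(b_i+a_i)-\tanh(b_i-a_i)}2-a_i=-\frac12\int_{-a_i}^{a_i}\tanh^2(s+b_i)\,ds.
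\]
By \eqref{eq:tanh}, $|\psi_i|\le\omega(r_i)$ with $\omega(r)=\min(r,r^3)$. This function is increasing, and it satisfies $\omega(\frac{r+s}2)\le\omega(r)+s^2$ and $\omega(tr)\le t^3\omega(r)$ for $r,s\ge0$ and $t\ge1$.

Under $\E_\theta$, the density of $G$ with respect to the standard Gaussian measure is proportional to $z\mapsto\E g(\cos\theta\,T+\sin\theta\,\Sigma^{1/2}z)$. Its logarithm is $\tau$-Lipschitz with $\tau=\lambda\sin\theta\,\|\Sigma\|_{\rm op}^{1/2}$. Take $(G_1,G_0)$ as in (T3), independent of the $\Delta_i$. Since $Q_2$ is a function of $G$ only,
\begin{align}
\E_\theta|Q_2|&\le4\sum_i\E\,\omega\Big(\frac{|\ip{h_i}{G_1}|+|h_i|}2\Big)\notag\\
&\le4\sum_i\E\,\omega\big(|\ip{h_i}{G_0}|+|h_i|\big)+4\sum_i\E\ip{h_i}{G_1-G_0}^2\notag\\
&\le C\sum_i\E\,\omega(|h_i|)+8\lambda^2\|\Sigma\|_{\rm op}.\label{eq:Q2}
\end{align}

\emph{Step 4: integration.} For $r\ge0$,
\[
\int_0^{\pi/2}\sin\theta\;\omega(r\cot\theta)\,d\theta\le r\int_0^{\pi/2}\min\Big(1,\frac{r^2}{\sin^2\theta}\Big)\cos\theta\,d\theta\le2r^2.
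\]
Also $\sum_i\E|\Sigma^{-1/2}\Delta_i|^2\le2d\le p$. Inserting \eqref{eq:Q1} and \eqref{eq:Q2} in \eqref{eq:logH} and integrating over $\theta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Write $q=\P(S_n\notin K)$ and $\tilde q=\P(\tS_n\notin K)$. We first show that, after decreasing $c_0$ if necessary,
\begin{equation}\label{eq:star}
\left|\log\frac{\tilde q+e^{-\ell}}{q+e^{-\ell}}\right|\le\frac{C\ell^{3/2}}{\sqrt\Lambda}\qquad\text{for }2d\le\ell\le c_0\Lambda.
\end{equation}
We may take $K$ as in \eqref{eq:delta}. Assign each index to $J_1$ or $J_2$ by an independent fair coin. Since $2de^{-\Lambda/16}<1$, (T2) shows that some outcome satisfies $\sum_{i\in J_s}M(X_i)\succeq(\Lambda/4)\Pi$ for $s=1,2$. Fix such a partition, and put $W_s=\sum_{i\in J_s}X_i$ and $\widetilde W_s=\sum_{i\in J_s}\tX_i$. By Lemma~\ref{lem:hyb}, the sums $W_2$, $\widetilde W_1$, $S_n$ and $\tS_n$ are balanced.

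Condition on $J=\{i\in J_1:X_i\in A_i\}$ and on $(X_i)_{i\in J_1\setminus J}$. Then $W_1=x+T$ and $\widetilde W_1=x+Z$, where $x$ is a constant and $T,Z$ are as in Lemma~\ref{lem:comp}. Their covariance matrix is $\sum_{i\in J}\Sigma_i\preceq10\Lambda\Pi$. The function $g_{W_2}(x+\cdot)$ takes values in $[e^{-\ell},2]$, and its logarithm is $\lambda$-Lipschitz on $V$ by Lemma~\ref{lem:shell}(ii). We apply Lemma~\ref{lem:comp} with $p=2\ell$. Its bound does not depend on the conditioning, so
\[
|\log\E g_{W_2}(W_1)-\log\E g_{W_2}(\widetilde W_1)|\le C\lambda(\ell+\lambda^2\Lambda)\le C\lambda\ell.
\]
In the same way,
\[
|\log\E g_{\widetilde W_1}(W_2)-\log\E g_{\widetilde W_1}(\widetilde W_2)|\le C\lambda\ell.
\]
By independence of the two groups,
\[
\E g_{W_2}(W_1)=g_{S_n}(0),\qquad\E g_{W_2}(\widetilde W_1)=\E g_{\widetilde W_1}(W_2),\qquad\E g_{\widetilde W_1}(\widetilde W_2)=g_{\tS_n}(0).
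\]
Lemma~\ref{lem:shell}(iii), applied to $S_n$ and $\tS_n$, now gives \eqref{eq:star}.

To remove the terms $e^{-\ell}$, note that for $q>0$ and $L=L(q)$,
\begin{equation}\label{eq:conv}
\left|\log\frac{\tilde q+e^{-2L}}{q+e^{-2L}}\right|\le\eta\le L\quad\Longrightarrow\quad\left|\log\frac{\tilde q}q\right|\le2\eta.
\end{equation}
Indeed, $e^{-2L}\le qe^{-\eta}$. Hence $\tilde q\ge e^{-\eta}q-(1-e^{-\eta})qe^{-\eta}=e^{-2\eta}q$, and $\tilde q\le e^\eta q+(e^\eta-1)q\le e^{2\eta}q$.

Since \eqref{eq:star} is symmetric, we may assume $q\ge\tilde q$, so that $L=L(q)\le\tilde L=L(\tilde q)$. Let $c_1$ be a small universal constant. If $L>c_1\Lambda$, then $0\le L^{-1/2}-\tilde L^{-1/2}\le(c_1\Lambda)^{-1/2}$. Otherwise \eqref{eq:star} applies with $\ell=2L$, and its right-hand side $\eta$ is at most $L$. By \eqref{eq:conv},
\[
L^{-1/2}-\tilde L^{-1/2}\le\tfrac12L^{-3/2}(\tilde L-L)\le\eta L^{-3/2}\le C/\sqrt\Lambda.\qedhere
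\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Lambda=k/(4d)$. By \eqref{eq:centre} and the definition of $A_i$, we have $\P(X_i\notin A_i)\le2\P(|D_i|_{B_\Lambda}>1)$. By Lemma~\ref{lem:ell}(ii), these bounds add up to at most $4d\Lambda=k$. Theorem~\ref{th:crit} gives $\rho\le C\sqrt{d/k}$, and $\rho\le d^{-1/2}$ always holds. Together they give the stated bound. The other claims follow from Lemma~\ref{lem:metric}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

The constraint on the bodies implies $\sum_j\#\{i:e_j\notin A_i\}\le kn/m=nd/2$. So some $e_j$ belongs to at least $n/2$ bodies. For $n\ge4k$, it also implies that at most $2k$ bodies miss the origin.

Consider the event that no $X_i$ equals $e_j$, that $X_i=0$ whenever $0\notin A_i$, and that at most $\sqrt n$ summands are nonzero. Its probability is at least $(1-m/n)^n-4k^2/n-2k/\sqrt n$, which exceeds $e^{-m}/2$ for large $n$.

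On this event, the retained terms contribute nothing to the $j$-th coordinate of $\tS_n$, and every replaced term has $0\in A_i$. Given the sample, this coordinate is thus a sum of independent $\mathcal N(\pi_i,\pi_i(1-\pi_i))$ variables with $m/n\le\pi_i\le2m/n$. There is one for each $i$ such that $A_i$ contains both $X_i$ and $e_j$, so their number lies between $n/2-2k-\sqrt n$ and $n$. For large $n$, the coordinate is therefore Gaussian with mean at most $2m$ and variance at least $m/4$.

For $K=\{x:x_j\ge0\}$, with $\Phi$ the standard normal distribution function, we get
\[
\P(\tS_n\notin K)\ge\tfrac12e^{-m}\,\Phi(-4\sqrt m)\ge e^{-C(1+m)},\qquad\P(S_n\notin K)=0.
\]
Hence $\rho(S_n,\tS_n)\ge(d+C+Cm)^{-1/2}\ge c\sqrt{d/(k+d^2)}$.\qed

\subsection{Proof of Theorem~\ref{th:ord}}

Let $\Lambda=k/(4d)$ and use the coordinates of Appendix~\ref{A:main}. Write $q=\P(S_n\notin K)$ and $\hat q=\P(\hS_n\notin K)$. We show that
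\begin{equation}\label{eq:star2}
\left|\log\frac{\hat q+e^{-\ell}}{q+e^{-\ell}}\right|\le C_d(\ell+\log k)\sqrt{\ell/k}\qquad\text{for }2d\le\ell\le c_dk.
\end{equation}
The number $N$ of scores exceeding $1$ has mean at most $k/2$, by \eqref{eq:centre} and Lemma~\ref{lem:ell}(ii). If $c_d$ is small enough, then in the range of \eqref{eq:star2},
\[
\P(y>1)=\P(N\ge k)\le2^{-k}\,\E2^N\le2^{-k}e^{k/2}\le e^{-\ell}/(2k).
\]
If $V=\{0\}$, then $\hS_n=S_n$ on $\{y\le1\}$, and \eqref{eq:star2} follows. Otherwise, we may take $K$ as in \eqref{eq:delta}.

Condition on $J$ and $(X_i)_{i\in J}$. On $\{y\le1\}$, the other summands, once conditionally centered, lie in $V$ and have norm at most $2$. Apply (T4) in $V$ with $r=C_d(\ell+\log k)$, the constant being so large that the error term is at most $e^{-\ell}/(2k)$. As $\delta$ is $1$-Lipschitz along $V$,
\[
\P(\delta(S_n)>r)-e^{-\ell}/k\ \le\ \hat q\ \le\ \P(\delta(S_n)>-r)+e^{-\ell}/k.
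\]
Now apply Lemma~\ref{lem:shell} to $S_n$ and to the functions $\delta-s$, $s\in\R$. By (i), the function $s\mapsto\log(\E\sigma(\delta(S_n)-s)+e^{-\ell})$ is $\lambda$-Lipschitz. By (iii), it is within $4\lambda$ of $\log(\P(\delta(S_n)>s)+e^{-\ell})$. The left-hand side of \eqref{eq:star2} is therefore at most $\lambda(r+8)+2/k$, which proves \eqref{eq:star2}.

Take $\ell=2L$. After decreasing $c_d$, the right-hand side of \eqref{eq:star2} is at most $L$ whenever $d\le L\le c_dk$. So \eqref{eq:conv} gives the relative bound. The bound on $\rho$ follows as at the end of the proof of Theorem~\ref{th:crit}.\qed

\subsection{Proof of Theorem~\ref{th:mrv}}

\emph{Step 1.} In both cases, $\rho(S_n,\tS_n)=o((\log n)^{-3/2})$, and there is $b>0$ such that the body lies in $\{|x|\le n^b\}$ for large $n$.

In case (a), the first claim is Theorem~\ref{th:main}. For $0<\beta<\min(\alpha,2)$, we have $|D_i|^2/(R+|D_i|^2)\le|D_i|^\beta R^{-\beta/2}$. So Lemma~\ref{lem:ell}(iii) applies with $R=O(n^{2/\beta})$. A nonempty body has probability at least $1/2$, hence meets a fixed ball. This gives the second claim.

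In case (b), take $b\in(1/\alpha,1/2)$. The second claim holds by regular variation. By monotone convergence, $\Psi(n^{2b}I)/n$ tends to twice the covariance matrix of $X$. So Theorem~\ref{th:crit} applies with $B=n^{2b}I$ and $\Lambda$ of order $n^{1-2b}$.

\emph{Step 2: distant sets.} Let $K=\bigcap_j\{x:\ip{u_j}x\le t_j\}$ with $u_j\in\cU$, and let $R=\inf_jt_j$. Suppose that $R\ge n^a$, where $a\ge2(b+1)$ is a large constant. Then $K=\{\gamma\le R\}$, where
\[
\gamma(x)=\sup_j\,(R/t_j)\ip{u_j}x_+
\]
is nonnegative, positively homogeneous and $1$-Lipschitz. Moreover,
\[
\E\gamma(\Theta)^\alpha\ge\min_{u\in\cU}\E\ip u\Theta_+^\alpha>0.
\]
Given $|X|>t$, the pair $(|X|/t,X/|X|)$ converges in law to a Pareto$(\alpha)$ variable and an independent copy of $\Theta$. Hence, for fixed $s>0$,
\[
\P(\gamma(X)>sR)/\bar F(R)\longrightarrow s^{-\alpha}\,\E\gamma(\Theta)^\alpha\qquad(R\to\infty).
\]
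The convergence is uniform over all nonnegative, positively homogeneous, $1$-Lipschitz $\gamma$, because their restrictions to the sphere form a compact set for the uniform norm.

Fix $\varepsilon\in(0,1/2)$, and recall that $\bar F(t)=t^{-\alpha+o(1)}$. If $a$ is large enough in terms of $\alpha$, then uniformly in $R\ge n^a$,
\[
n\bar F(R)\to0\qquad\text{and}\qquad n^2\bar F(\varepsilon R/n)^2=o(\bar F(R)).
\]
Outside an event of probability $o(\bar F(R))$, at most one $|X_i|$ therefore exceeds $\varepsilon R/n$, and then $|\gamma(S_n)-\max_i\gamma(X_i)|\le\varepsilon R$. Next, Step 1 gives $\|S_n-\tS_n\|_p=O(n^{b+1})=O(\sqrt R)$ for every fixed $p$. Markov's inequality with $p>2\alpha$ yields $\P(|S_n-\tS_n|>\varepsilon R)=o(\bar F(R))$. Finally, $\P(\max_i\gamma(X_i)>sR)\sim n\P(\gamma(X)>sR)$. We take $s=1\pm2\varepsilon$, let $n\to\infty$, and then let $\varepsilon\to0$. Uniformly over these sets $K$,
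\begin{equation}\label{eq:jump}
\P(S_n\notin K)\sim\P(\tS_n\notin K)\sim n\bar F(R)\,\E\gamma(\Theta)^\alpha.
\end{equation}

\emph{Step 3: the other sets.} If $R<n^a$, then $K$ lies in a half-space $\{x:\ip ux\le n^a\}$ with $u\in\cU$. By \eqref{eq:jump} for this half-space, $L(\P(S_n\notin K))=O(\log n)$ uniformly in $K$. Step 1 and Lemma~\ref{lem:metric} then show that the ratio of the two probabilities tends to $1$ uniformly over these sets too.\qed

\end{document}
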